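# The Price of Deliberation-Proof Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidders who must work to discover what a resource is worth can also work to discover what their rivals will find. We call an auction *deliberation-proof* if its recommended strategies remain optimal for a bidder who knows the rivals' deliberation models, the results their deliberation would produce, and the auctioneer's coins. We determine what this requirement costs for a single resource and private, independent, finite deliberation processes, when deliberation is covert, instantaneous and possible at any time.

If bidders choose among experiments to learn their values, the best fraction of optimal welfare that can be guaranteed for all numbers of bidders is exactly $1/e$, even with unlimited communication, computation and subsidy. We also identify when the loss can be avoided. Consider any domain that contains the one-step improvable processes and is closed under change of initial state. It admits a guarantee of $1-\varepsilon$ for every $\varepsilon>0$ if and only if all its processes satisfy Whittle's condition, under which they can be pruned to Markov chains. This characterization also holds if the coins are secret.

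## Introduction

Suppose several firms are bidding for a technology, and each can run costly trials to assess it. A firm can also study its competitors. If it discovers that a rival's trial is bound to fail, it may hold back, let the trial go ahead, and buy more cheaply afterwards. Larson and Sandholm (2001; 2005) named such behavior *strategic deliberation* and asked for mechanisms that remove the motive for it.

Cavallo and Parkes (2008) proposed letting the center coordinate deliberation. When research can only improve values, they prune each agent's decision process to a Markov chain and implement the optimal index policy with dynamic-VCG payments. Their agents may do research on each other's behalf, but all research processes are independent, so no agent can find out what another's research will reveal. They also leave open the case in which deliberation teaches an agent its value and may bring bad news.

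We ask how much welfare an auction can guarantee if it must give agents no reason to investigate each other. For one resource and independent, private processes, with covert and undiscounted deliberation, we obtain two answers.

First, **when agents learn their values through experiments of their choice, the best guarantee over all numbers of agents is exactly $1/e$** (Theorems 1 and 2). Here incentives must hold exactly and for every outcome of the center's coins. The constant is that of the secretary problem, although nothing in the problem is online. The center can hear from everyone before acting, and the hard instances are arbitrarily close to known values, for which the Vickrey auction is efficient. We show that deliberation-proofness forces a list of offers in which nobody's report affects who precedes it. Later agents can still reorder earlier ones, so the secretary bound does not apply directly, and we supply a renewal argument in its place.

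Second, **on domains satisfying a richness condition, near-efficiency is possible exactly when every process can be pruned** (Theorem 4). The property that Cavallo and Parkes use for computation thus also decides whether strategic deliberation can be removed cheaply. For prunable processes, a descending auction guarantees $1-\varepsilon$ while being individually rational and free of deficit in expectation (Theorem 3). Under those two constraints, exact efficiency is impossible and payments of order $1/\varepsilon$ are necessary (Theorem 5).

**Related work.** Larson and Sandholm (2005) showed that freedom from strategic deliberation is incompatible with several other desiderata, including that the mechanism stay out of the agents' deliberation. Gleyze and Pernoud (2023) showed that incentives to learn about others arise generically in non-dictatorial mechanisms. Closest to our first result is Thompson and Leyton-Brown (2011), who characterized the dominant-strategy auctions in their model of costly value discovery as sequential posted prices. Celis et al. (2012) developed that line for revenue. Our Lemma 3 is in the same spirit. To our knowledge, neither the optimal prior-free welfare guarantee nor the domains permitting near-efficiency had been determined. Häfner, Pycia and Zeng (2026) study leakage of rivals' *actions*. Truthfulness for every realization of unobserved events was studied for bandit auctions by Babaioff, Sharma and Slivkins (2009).

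Kleinberg, Waggoner and Weyl (2016) showed that the Dutch auction is approximately efficient in Bayes-Nash equilibrium when inspection is costly and obligatory. We use their accounting of inspection costs and their idea of pricing from reported samples. Our two mechanisms are built from known ideas. Mechanism 1 uses the secretary rule (Dynkin 1963; Bruss 1984), applied to auctions by Hajiaghayi, Kleinberg and Parkes (2004). Mechanism 2 combines Groves (1973) payments, Weber's (1992) prevailing charges, and payment estimation by random perturbation (Babaioff, Kleinberg & Slivkins 2015; Wilkens & Sivan 2015). Our main contributions are the matching impossibility results.

## The setting

There are $n$ risk-neutral agents with quasilinear utility, and one resource. Agent $i$ has a private *type* $\theta_i$, which is a finite acyclic Markov decision process with an initial state. In state $s$ the agent values the resource at $v(s)\ge 0$. The finite action set $A(s)$ contains allocation, written $\alpha$, which ends the process for everyone. Every other action $a$ is a deliberation step, with cost $c(s,a)\ge0$ and a random successor state.

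A type also specifies a finite random *hidden state* $\omega_i$ that determines the result of every step the agent could take, consistently with the transition probabilities. The agent observes the states it reaches but does not observe $\omega_i$. The discount factor is $\gamma\in(0,1]$.

**Assumption 1.** *Hidden states are independent across agents.*

**Assumption 2.** *If $\gamma=1$, an agent can deliberate covertly at any time before allocation, including before its first message. If $\gamma<1$, one action is taken per period, by the agent the center activates.*

The undiscounted timing is that of Kleinberg et al. (2016). It gives agents more freedom than in Cavallo and Parkes, where reports precede all deliberation, and our impossibility results use this freedom. The discounted timing is that of Cavallo and Parkes.

Welfare is the winner's value less all deliberation costs, with discounting. $\mathrm{OPT}(\theta)$ is the greatest expected welfare available to a planner who knows the types, directs deliberation and observes its results.

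An *auction* is a protocol together with a recommended strategy for each type of each agent. The center exchanges messages with the agents, one at a time, and determines an allocation and payments. It knows $n$ but observes only messages. An endless run allocates nothing. All randomization is collected in a *seed*, given which the protocol and the strategies are deterministic.

**Definition 1 (Deliberation-proof).** *An auction is deliberation-proof if, for every type profile and every agent $i$, the recommended strategy maximizes $i$'s expected payoff conditional on any seed and any $\omega_{-i}$, when the others follow their recommendations. It is weakly deliberation-proof if this holds conditional on any $\omega_{-i}$, in expectation over the seed.*

These notions correspond to universal truthfulness and truthfulness in expectation. Under either, no investigation of rivals is worth a positive cost.

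An auction *guarantees* $\rho$ on a set of types, or *domain*, if its expected welfare is at least $\rho\,\mathrm{OPT}(\theta)$ on every profile. It is *individually rational (IR)* if each agent's expected payoff is nonnegative for every $\theta$ and $\omega_{-i}$. It has *no deficit* if expected revenue is nonnegative for every $\theta$. These expectations include the seed.

**Example 1.** Let $B$ be the type with initial value 0 and a single step, of cost 1, that yields value 3 (success) or 0 (failure) with equal probability. Take $\gamma=1$, give agent 1 the known value 2, and give agent 2 type $B$. Dynamic-VCG allocates to agent 1 immediately and charges $1/2$. If agent 1 knows that agent 2 would fail, it can report value $1/2$, let agent 2 deliberate, and then win for nothing. So dynamic-VCG is not even weakly deliberation-proof.

### Background: Retirement values and indices

Let $U_s(y)$ be the optimal value for a lone agent in state $s$ who may retire at any time for a reward $y\ge0$:

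$$U_s(y)=\max\Big\{y,\ \max_{a\in A(s)}Q_a(s,y)\Big\}.$$

Here $Q_\alpha(s,y)=v(s)$, and $Q_a(s,y)=-c(s,a)+\gamma\,\mathbb E[U_{s'}(y)]$ for a deliberation step. When $\gamma=1$, $U_s(y)-y$ is the payoff of a buyer facing posted price $y$.

The function $U_s$ is the upper envelope of finitely many lines with slopes in $[0,1]$, one per policy, and it equals $y$ for large $y$. Its right derivative is therefore the distribution function of a random variable $W_s\ge0$, and

$$U_s(y)=\mathbb E[\max(W_s,y)].$$

The *index* $g(s)$ is the largest possible value of $W_s$. Thus $U_s(y)=y$ exactly when $y\ge g(s)$.

**Definition 2 (Prunable).** *A type is prunable if each state $s$ has an action $a^*(s)$ with $Q_{a^*(s)}(s,y)=U_s(y)$ for all $y\in[0,g(s)]$.*

This is Whittle's (1980) condition, and the counterpart here of Cavallo and Parkes's efficient MC-prunability.

Call a type *improvable* if it has at most one deliberation action $\beta$ per state and its value never falls. Such types are prunable (compare Glazebrook 1979). If $Q_\beta(s,0)\ge v(s)$, choose $\beta$, since $Q_\beta$ is nondecreasing in $y$. Otherwise $U_s(0)=v(s)$. Retiring for $y\le v(s)$ is never better than allocation, so $g(s)=v(s)$ and we can choose $\alpha$.

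**Lemma 1** (Whittle 1980; Brown & Smith 2013)**.** *From states $s_1,\dots,s_n$, optimal welfare is at most $\Phi=\mathbb E[\max_iW_{s_i}]$, with the $W_{s_i}$ independent. If all types are prunable, $\Phi$ is attained by always taking $a^*$ for an agent of highest index.*

*Proof.* Let $Y=\max_{j\ne i}W_{s_j}$, or $0$ if $n=1$. Then $\Phi=\mathbb E[U_{s_i}(Y)]$. For an action $a$ of agent $i$, the immediate reward plus the discounted expected next value of $\Phi$ (zero after allocation) is $\mathbb E[Q_a(s_i,Y)]\le\Phi$. If $i$ has the highest index then $Y\le g(s_i)$, and $a^*(s_i)$ gives equality. Both claims follow by backward induction. □

### Background: The taxation principle

**Lemma 2.** *Let $\gamma=1$, and fix a seed of a deliberation-proof auction. There is a price $T_i(\theta_{-i},\omega_{-i})\in[-\infty,\infty]$ such that every type of agent $i$ deliberates and wins according to an optimal policy for a buyer facing that price.*

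At price $+\infty$ the buyer never buys, and at $-\infty$ it must buy. It deliberates optimally subject to that constraint.

*Proof.* Given the seed, $\theta_{-i}$ and $\omega_{-i}$, the outcome depends only on $i$'s messages. Let $p^1$ and $p^0$ be the infima of its payment over winning and losing message sequences, with $\inf\emptyset=\infty$. Neither is $-\infty$, because a best response exists. Put $T_i=p^1-p^0$.

The agent can deliberate first and choose its messages afterwards. It can therefore come arbitrarily close to the optimal payoff from the menu "win for $p^1$ or lose for $p^0$." The recommended strategy earns at most what its own deliberation and winning policy would earn from that menu. Hence this policy is optimal for the menu. □

## Results: Agents Who Learn Their Values

Throughout this section $\gamma=1$. We begin with a guarantee for all types. Write $W_i$ for the variable $W_s$ at agent $i$'s initial state.

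**Mechanism 1 (Sampled price).**

- *The seed gives each agent an arrival time, a quantile and a tie-breaking rank, all independent and uniform on $[0,1]$.*
- *Agents arriving before time $1/e$ cannot win. Each reports the specified quantile of its $W_i$. Let $T$ be the highest report, or $0$ if there is none.*
- *The others are offered the resource at price $T$, in order of arrival, until one buys.*

**Theorem 1.** *For $\gamma=1$ and arbitrary types, Mechanism 1, with the recommendations given below, is deliberation-proof, is IR, has no deficit, and guarantees $1/e$.*

*Proof.* The *price setter* is the excluded agent with the highest report, with ties broken by rank. Recommend an optimal policy at price $T$ to each buyer. Choose one with the greatest purchase probability if the buyer outranks the price setter or there is no price setter, and one with the least otherwise.

An excluded agent's report does not affect its payoff. Any other agent influences neither its price nor whether it receives an offer. This gives the incentive, IR and budget properties.

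The slope of a policy's line is its probability of retiring. The two extreme optimal policies therefore buy with probabilities $\Pr[W_i\ge T]$ and $\Pr[W_i>T]$. This includes $T=0$, where buying is never worse than retiring. Subtracting the expected retirement reward from $U(T)$ shows that their expected values net of costs are $\mathbb E[W_i\mathbf 1_{W_i\ge T}]$ and $\mathbb E[W_i\mathbf 1_{W_i>T}]$.

Expected welfare is thus the expected result of drawing independent $W_1,\dots,W_n$ and selecting the first arrival after $1/e$ that beats all arrivals before $1/e$. If the best agent arrives at $t>1/e$, it is selected with probability at least $1/(et)$. So it is selected with probability at least $\int_{1/e}^1 dt/(et)=1/e$. Lemma 1 completes the proof. □

### A family of learning types

A *learning type* is one whose value in each state is the conditional expectation of a fixed true valuation. We use the following family.

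Fix integers $K\ge2$ and $M\ge3$, a number $\eta\in(0,1)$, and a cost $0<c<\eta/(M+1)$. Let $t_0=0$ and $t_\ell=K^\ell$ for $1\le\ell\le M$. Types are indexed by $\theta_i\in\{0,\dots,M\}$. The hidden state is the true valuation $X_i$. With probability $1-\eta$ it equals $t_{\theta_i}$, and otherwise it is uniform on $\{t_0,\dots,t_M\}$. The agent may run at most one test. Test $\ell\in\{1,\dots,M\}$ costs $c$ and *passes* exactly when $X_i\ge t_\ell$.

A buyer at a posted price never runs a test and ignores the result. It also never buys only upon failure, since either declining or buying untested is strictly better. We give the remaining policies *labels*:

- Label $0$: buy untested.
- Label $\ell\in\{1,\dots,M\}$: run test $\ell$ and buy exactly when it passes.
- Label $M+1$: decline untested.

Let $p_\ell=\Pr[X_i=t_\ell]$, so that $p_\ell>c$. At price $T$, the payoff of label $\ell$ minus that of label $\ell+1$ is $p_\ell(t_\ell-T)$, with $c$ added if $\ell=0$ and subtracted if $\ell=M$. Consequently, whatever the type, label $\ell$ can be optimal only if $T\in I_\ell$, where

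$$I_0=[-\infty,t_1),\qquad I_\ell=[t_{\ell-1},t_\ell]\ \ (1\le\ell\le M),\qquad I_{M+1}=(t_{M-1},\infty].\tag{1}$$

Two of these intervals meet only if their labels differ by at most one.

Fix a deliberation-proof auction and a seed. By Lemma 2, each agent $j$ follows some label for every $\theta$ and $X_{-j}$. The *null run* on $\theta$ is the run in which all true valuations are 0.

Let $L(\theta)$ list the agents who test in the null run, in order of testing, followed by the winner if there is one. Each *entry* records an agent and its label. Every test in the null run fails, so a winner has label 0. An agent is thus listed exactly when its label in that run is at most $M$. A listed agent $j$ is a *taker* if its label is at most $\theta_j$.

**Lemma 3.**

*(a) If $X_i=t_{\theta_i}$ for all $i$, the first taker in $L(\theta)$ wins. If there is no taker, nobody wins.*

*(b) Suppose $j$ appears in $L(\theta)$ with label at most $M-2$, and $\theta'$ differs from $\theta$ only in $j$'s type. Then $j$ appears in $L(\theta')$, its label changes by at most one, and the set of entries preceding it is unchanged.*

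*Proof.* (a) The run agrees with the null run until some test passes. An agent whose test passes wins, because it is following a label. If no test passes, the run is the null run.

(b) Agent $j$'s price in the null run does not depend on its type. By (1), its label changes by at most one, so it remains listed with label at most $M-1$.

For $k\ne j$ and $x\in\{1,\dots,M\}$, let $T_j^{k,x}$ be $j$'s price when $X_k=t_x$ and all its other rivals have true valuation 0. We claim that, in any profile in which $j$ is listed with label at most $M-1$,

$$T_j^{k,x}>t_{M-1}\iff k\text{ precedes }j\text{ and has label at most }x.\tag{2}$$

Suppose the right side holds, and take $X_j=t_M$. The run agrees with the null run until $k$ tests. That test passes, so $k$ wins. Thus $j$ loses despite having true valuation $t_M$, which means that it is following label $M+1$. By (1), its price exceeds $t_{M-1}$.

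Suppose the right side fails, and take $X_j=0$. All tests preceding $j$'s entry fail, as they do in the null run. So $j$ runs the same test as in the null run or, if its label was 0, again wins untested. Its label is at most $M-1$, so its price is at most $t_{M-1}$. This proves (2).

Every predecessor has a label in $\{1,\dots,M\}$, so (2) determines the predecessors and their labels. The left side of (2) does not depend on $\theta_j$. □

Lemma 3 does not preserve the *order* of the predecessors. The next lemma shows that enough symmetry nevertheless survives when several types change.

**Lemma 4.** *Let $b\le M-1$, and let $N$ be a set of agents listed in $L(\theta)$ with labels below $b$. Fix types $b_1,\dots,b_r\ge b$, where $1\le r\le|N|$. For distinct $i_1,\dots,i_r\in N$, obtain $\theta'$ from $\theta$ by giving type $b_u$ to $i_u$ for each $u$. One can assign to each such tuple an index $J\in\{1,\dots,r\}$ so that:*

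*(a) $i_J$ is a taker in $L(\theta')$;*

*(b) every entry preceding $i_J$ in $L(\theta')$ is an entry of $L(\theta)$, and none belongs to $i_1,\dots,i_r$;*

*(c) if the tuple is uniformly random, $J$ is uniform.*

*Proof.* Examine the members of $N$ one at a time, always choosing the unexamined member $j$ that is last in the current list. If $j=i_u$, change its type to $b_u$. Stop when all $r$ agents have been found, and let $i_J$ be the last one found.

We maintain the following invariant. All unexamined members of $N$ are listed with their original labels, and every entry preceding the last of them is an entry of $L(\theta)$ belonging to an agent not yet examined.

This holds initially. When $j$ is examined, its label is at most $M-2$, so Lemma 3(b) keeps it listed with the same set $P$ of preceding entries. The set $P$ is an initial segment of the new list and contains all remaining members of $N$. Hence the invariant persists.

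After its change, $i_J$ has label at most $b\le b_J$, which gives (a). The invariant gives (b). For (c), observe that at every stage the indices not yet found are assigned uniformly to distinct unexamined members of $N$. They are therefore found in uniformly random order. □

### The upper bound

**Theorem 2.** *Let $\gamma=1$. For every $\delta>0$ and all sufficiently large $n$, no deliberation-proof auction for $n$ agents guarantees $1/e+\delta$ on the domain of learning types. This holds without any IR or budget requirement.*

*Proof.* We raise randomly chosen agents to the top one after another, and bound how often the new leader wins.

*Step 1: A random sequence of profiles.* Choose integers $m\ge h\ge2$ and $G\ge2$, and put $M=2G^m+2$. For $\tau=1,\dots,m$, independently draw a uniform agent $i_\tau$ and a uniform integer $d_\tau\in\{1,\dots,G^{m-\tau+1}\}$. Put $b_\tau=d_1+\dots+d_\tau$, so that $b_m\le M-2$. Rapidly shrinking random gaps are a familiar way to conceal cardinal information; see Gravin, Sun and Tang (2023).

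Let $\theta^0$ give every agent type 0, and obtain $\theta^\tau$ from $\theta^{\tau-1}$ by giving $i_\tau$ type $b_\tau$. Fix the seed. Call step $\tau$ a *success* if $i_\tau$ is the first taker in $L(\theta^\tau)$.

Call the sequence *clean* if the $i_\tau$ are distinct and there are no $0\le\tau<\sigma\le m$ such that $i_\sigma$ appears in $L(\theta^\tau)$ with a label in $[b_{\tau+1},\,b_m+1]$. This interval contains at most $2G^{m-\tau-1}+2\le4G^{m-\tau-1}$ integers. If we fix every draw except $d_{\tau+1}$, the label is fixed and the interval is translated uniformly over $G^{m-\tau}$ positions. Hence

$$\Pr[\text{not clean}]\le m^2\Big(\frac4G+\frac1n\Big).\tag{3}$$

*Step 2: Blocks.* Condition on all the $d_\tau$ and divide the steps into consecutive blocks. For a block beginning after step $\tau$, let $N$ be the set of agents listed in $L(\theta^\tau)$ with labels below $b_{\tau+1}$. The block ends at the first draw outside $N$ or after $h$ draws, whichever comes first. New blocks begin as long as $\tau\le m-h$, so fewer than $h$ steps are left over.

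We claim that on a clean sequence, a draw outside $N$ is never a success. Suppose $j=i_{\tau+r}$ is the block's first draw outside $N$ and is a success. In $L(\theta^{\tau+r})$ it has label at most $b_m\le M-2$, and no taker precedes it. By Lemma 3(b), it appears in $L(\theta^{\tau+r-1})$ with label at most $b_m+1$, again with no taker before it.

If $r=1$, this is an entry of $L(\theta^\tau)$. If $r>1$, apply Lemma 4 to the block's first $r-1$ draws. It provides a taker in $L(\theta^{\tau+r-1})$ other than $j$. Agent $j$ must precede that taker, so by Lemma 4(b) its entry is again an entry of $L(\theta^\tau)$. Since $j\notin N$, its label lies in $[b_{\tau+1},b_m+1]$. This contradicts cleanness and proves the claim.

*Step 3: Successes inside a block.* Condition also on the draws before the block, and put $x=|N|/n$. The expected length of the block is $\sum_{r=1}^hx^{r-1}$.

Call a success at the block's $r$th step *internal* if the block's first $r$ draws are distinct members of $N$. The draws have this property with probability at most $x^r$. Given that they do, a success requires $J=r$ in Lemma 4, since otherwise $i_{\tau+r}$ does not precede the taker that the lemma provides. The expected number of internal successes is therefore at most $\sum_{r=1}^hx^r/r$. Define

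$$\rho_h=\max_{0\le x\le1}\ \frac{\sum_{r=1}^hx^r/r}{\sum_{r=1}^hx^{r-1}}.$$

The blocks have total length at most $m$. Summing conditional expectations over blocks bounds the expected number of internal successes by $\rho_hm$. On a clean sequence every success within a block is internal, by Step 2. With (3), this gives

$$\frac1m\,\mathbb E[\text{number of successes}]\le\lambda:=\rho_h+\frac hm+m^2\Big(\frac4G+\frac1n\Big).\tag{4}$$

If $x^h\le h^{-1/2}$, the ratio defining $\rho_h$ is at most

$$\frac{-(1-x)\ln(1-x)}{1-h^{-1/2}}\le\frac1{e\,(1-h^{-1/2})}.$$

Otherwise its denominator is at least $\sqrt h$ and its numerator is at most $1+\ln h$. Thus $\limsup_h\rho_h\le1/e$. Choosing $h$, then $m$, then $G$ makes $\lambda<1/e+\delta/2$ for all sufficiently large $n$.

*Step 4: Welfare.* Inequality (4) holds for every seed and every choice of $K$, $\eta$ and $c$. Averaging over seeds, we obtain a profile with a unique highest type $b$ whose holder is the first taker with probability at most $\lambda$.

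The auction's expected welfare is at most the expected true valuation of the winner. With probability at least $1-n\eta$, every $X_i$ equals $t_{\theta_i}$. By Lemma 3(a), expected welfare is therefore at most

$$\lambda K^b+K^{b-1}+n\eta K^M.$$

Immediate allocation to the highest type shows that $\mathrm{OPT}\ge(1-\eta)K^b$. Taking $K$ large and then $\eta$ small makes the ratio less than $1/e+\delta$. □

By Theorems 1 and 2, the best guarantee valid for all $n$ is exactly $1/e$, both for learning types and for unrestricted types.

## Results: When Near-Efficiency Is Possible

We first give an auction for prunable types. It works with or without discounting and asks only for bids.

**Mechanism 2 (Descending auction with compensation).** *Fix $\varepsilon\in(0,1)$.*

- *Each agent is independently excluded with probability $\varepsilon$. The others submit sealed, nonnegative opening bids. If all are excluded, the auction ends.*
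- *In each period, until the resource is allocated:*
  1. *The included agent with the highest standing bid $b$ is activated, with ties broken in a fixed order.*
  2. *That agent either takes the resource, or uses the period to deliberate and may then lower its bid.*
  3. *Let $d=b$ if it took the resource and $d=(1-\gamma)b$ otherwise. Every other included agent receives $d$. Every excluded agent pays $(1-\varepsilon)d/\varepsilon$. The activated agent pays nothing.*

The recommended strategy is to bid the lowest index one has had so far, and to take $a^*(s)$ when activated.

**Theorem 3.** *For $\gamma\in(0,1]$ and prunable types, Mechanism 2 is deliberation-proof, is IR, has no deficit, and guarantees $1-\varepsilon$.*

*Proof.* Under the recommendation, an agent's index is always at least its bid. The two are equal while it waits, because it can lose its turn only by lowering its bid to its current index. So an included agent of highest index is always activated. By Lemma 1, expected welfare with included set $S$ is $\mathbb E[\max_{i\in S}W_i]$. An agent with the largest $W_i$ is included with probability $1-\varepsilon$, which gives the guarantee.

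Now fix the seed, an agent $i$, $\theta_{-i}$ and $\omega_{-i}$. An excluded agent has no influence, so suppose $i$ is included. Without $i$, the auction would perform a fixed sequence of actions at bids $y_1\ge\dots\ge y_m$, ending in allocation. If no rival is included, put $m=1$ and $y_1=0$. Agent $i$ can only delay this sequence or cut it short.

Let $Y_k$ equal $y_j$ with probability $(1-\gamma)\gamma^{j-k}$ for $k\le j<m$, and $y_m$ with probability $\gamma^{m-k}$. Define $F(s,k)=\mathbb E[U_s(Y_k)]$. Then $F(s,m)=U_s(y_m)$, and

$$F(s,k)=(1-\gamma)U_s(y_k)+\gamma F(s,k+1)\qquad(k<m).$$

Suppose $i$ is in state $s$ and the rivals' $k$th action is next. Allow $i$ to choose freely who acts, and use $F$ as its continuation value.

- Letting the rivals act yields $(1-\gamma)y_k+\gamma F(s,k+1)$, or $y_m$ if $k=m$. This is at most $F(s,k)$, with equality if $g(s)\le y_k$.
- Taking action $a$ yields $\mathbb E[Q_a(s,Y_k)]\le F(s,k)$. Equality holds if $a=a^*(s)$ and $g(s)\ge y_k$.
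- Idling yields $\gamma F(s,k)\le F(s,k)$.

Since $F\ge0$, no strategy earns more than $F(s,1)$ from the initial state $s$. The recommendation achieves equality at every step, so the auction is deliberation-proof.

Finally, average over $i$'s own exclusion. The discounted sum of the amounts $d$ in the run without $i$ is $Z=\mathbb E[Y_1]$. With probability $\varepsilon$, agent $i$ pays $(1-\varepsilon)Z/\varepsilon$. With probability $1-\varepsilon$, it receives at most $Z$. Its expected net payment is thus nonnegative. Its expected payoff is $(1-\varepsilon)(F(s,1)-Z)$, which is nonnegative because $U_s(y)\ge y$. □

For the converse, call a domain *rich* if it has two properties. It contains every improvable type with at most one deliberation step, including all known values. It is also closed under moving a type's initial state to any other state of its process. The improvable types form a rich domain.

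**Theorem 4.** *Let $\gamma=1$. For a rich domain, the following are equivalent.*

1. *Every type is prunable.*
2. *For every $n$ and $\varepsilon>0$, some deliberation-proof, IR, no-deficit auction guarantees $1-\varepsilon$.*
3. *For every $\varepsilon>0$, some weakly deliberation-proof auction for two agents guarantees $1-\varepsilon$, with no IR or budget requirement.*

*Proof.* Theorem 3 shows that 1 implies 2, and 2 clearly implies 3. Suppose 1 fails. By richness, some type $\theta$ violates Definition 2 at its initial state $s$. Then $g(s)>0$, since otherwise $\alpha$ would serve. Write $A=A(s)$. By continuity, each $a\in A$ is strictly suboptimal at some $y_a\in(0,g(s))$. Put

$$\Delta=\min_{a\in A}\big(U_s(y_a)-Q_a(s,y_a)\big)>0.$$

Let $H$ be the largest value in the process, so that $g(s)\le H$. Choose $y$ with $\max_ay_a<y<g(s)$, and put $D=U_s(y)-y>0$. Define $q\in(0,1)$ by $(1-q)H=D/4$.

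Give agent 2 initial value 0 and a single step of cost $qH$. With probability $q$ the step succeeds and yields value $y+H$. Otherwise it has an outcome $a$, uniform on $A$, and yields value $y_a$. Let $\kappa$ be $y$ on success and $y_a$ on outcome $a$. Computing $U$ shows that $W_2$ is distributed as $\kappa$.

Whether agent 2 deliberates is independent of its outcome. We may therefore compute expected welfare by charging $H$ for a successful step and nothing for any other. With this accounting, agent 2 contributes at most $\kappa$ if it wins and at most 0 otherwise.

Suppose a weakly deliberation-proof auction guarantees $1-\varepsilon$. Every profile below has $\mathrm{OPT}\le H$ by Lemma 1, so the auction loses at most $\varepsilon H$ on each.

*Step 1: Type $\theta$ must usually act first.* Give agent 1 type $\theta$. A planner can follow its optimal policy for retirement reward $y$ and, upon retirement, have agent 2 deliberate and take the resource. Hence

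$$\mathrm{OPT}\ge U_s(y)-(1-q)H=y+3D/4.$$

The first action in the auction, whether deliberation or allocation, depends only on the seed. Let $E_a$ be the event that it is agent 1's action $a$. For a seed in none of these events, expected welfare is at most $qy+(1-q)H\le y+D/4$. No seed yields more than $\mathrm{OPT}$. So if $\varepsilon\le D/(4H)$, some $a$ has $\Pr[E_a]\ge1/(2|A|)$. Fix this $a$.

*Step 2: On outcome $a$, known values face a price close to $y_a$.* Let $x(z)$ and $P(z)$ be agent 1's winning probability and expected payment when it has known value $z$, conditional on agent 2's hidden outcome being $a$. Take $\delta>0$ smaller than every $y_{a'}$ and every $H-y_{a'}$.

For known value $z$ the optimum is $\mathbb E[\max(z,\kappa)]$. Outcome $a$ has probability $(1-q)/|A|$, and on it the wrong decision about $z=y_a\pm\delta$ loses at least $\delta$. Thus

$$x(y_a-\delta)\le\xi,\qquad x(y_a+\delta)\ge1-\xi,\qquad\text{where }\xi=\frac{\varepsilon H|A|}{(1-q)\delta}.$$

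Let $u=y_ax(y_a)-P(y_a)$. Known value $z$ does not gain by imitating known value $y_a$, so

$$y_ax(z)-P(z)\ge u-|z-y_a|.$$

*Step 3: An agent who foresees outcome $a$ deviates.* Type $\theta$ can first run its optimal policy for posted price $y_a$. It then imitates known value $y_a+\delta$ if that policy buys, and $y_a-\delta$ otherwise. By Step 2, this earns at least

$$U_s(y_a)-y_a+u-\delta-H\xi.$$

Conditional on outcome $a$, the recommended strategy earns

$$\mathbb E[(v-y_a)\mathbf 1_{\rm win}-\text{cost}]+\mathbb E[y_a\mathbf 1_{\rm win}-\text{payment}].$$

For each seed, agent 1's conduct is a policy for a lone buyer, and on $E_a$ it begins with $a$. The first term is therefore at most $U_s(y_a)-y_a-\Delta\Pr[E_a]$. The second is at most $u$, because known value $y_a$ can imitate type $\theta$ by simulating its deliberation at no cost. The deviation is unprofitable only if

$$\frac{\Delta}{2|A|}\le\delta+H\xi.$$

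This fails when $\delta$ and then $\varepsilon$ are chosen small enough. So 3 fails. □

**Example 2.** Suppose an agent's true valuation is 0 or 4 with equal probability, and it can learn which at cost $1/2$. At $y=0$, allocation is worth 2 and learning is worth $3/2$. At $y=2$, learning is worth $5/2$ and is strictly best. The type is not prunable. On any rich domain containing it, every weakly deliberation-proof auction for two agents loses at least a fixed fraction of welfare in the worst case.

### Extensions: The size of the payments

In Mechanism 2 an excluded agent can be charged about $1/\varepsilon$ times the closing bid. Payments of this order are unavoidable.

**Theorem 5.** *Let $\gamma=1$ and $n=2$, and let the domain consist of the known values in $[0,2]$ and the type $B$ of Example 1. Suppose a weakly deliberation-proof, IR, no-deficit auction guarantees $1-\varepsilon$. Then $\varepsilon>0$. If all payments under recommended play lie in $[-R,R]$, then*

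$$\varepsilon\ge\frac1{54(R+16)}.$$

*Proof.* As above, charge type $B$ a cost of 2 for a successful step and nothing for a failed one. It then contributes at most $\kappa$ when it wins and at most 0 otherwise, where $\kappa$ is 1 on success and 0 on failure. Its variable $W$ is distributed as $\kappa$.

Consider either agent with known value $z$ against $B$. Let $u_S(z)$ and $u_F(z)$ be its expected payoffs conditional on the rival's hidden state being success or failure, and let $x_S(z)$ and $x_F(z)$ be its winning probabilities. For $z\le1$ the optimum is at most 1, so the guarantee gives

$$x_F(0.05)\ge1-40\varepsilon,\qquad x_S(0.95)\le40\varepsilon.$$

Value 2 can imitate value $0.05$, whose payoff is nonnegative by IR. Hence $u_F(2)\ge1.95-80\varepsilon$.

At $z=2$ the optimum is 2, and deliberation by the rival loses at least $1/2$ in expectation. The rival therefore deliberates with probability at most $4\varepsilon$. On all other seeds its hidden state does not affect the run, so

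$$u_S(2)\ge u_F(2)-4\varepsilon(2+2R).$$

If $\varepsilon=0$, then $u_S(2)=u_F(2)$ without any bound on payments. Value $0.95$ can imitate value 2, and value 0 can imitate value $0.95$. This gives

$$u_S(0)\ge u_S(2)-1.05-40\varepsilon\ge0.9-8(R+16)\varepsilon.$$

Now give both agents type $B$. Each earns at least 0 when its rival's hidden state is failure. By imitating value 0, each earns at least its own $u_S(0)$ when that state is success. Their expected payoffs thus sum to at least $0.9-8(R+16)\varepsilon$, or at least $0.9$ if $\varepsilon=0$. With no deficit, the sum is at most $\mathrm{OPT}=3/4$. Both claims follow. □

## Conclusion

With covert, undiscounted deliberation, the cost of removing the motive to spy depends on whether an agent's best way to deliberate varies with the price. On rich domains, the cost can be made arbitrarily small exactly when it does not. When agents can choose among experiments to learn their values, no deliberation-proof auction has a better worst-case guarantee, over all numbers of agents, than a single sampled price.

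Several questions remain. Theorem 2 requires exact incentives for every seed. With secret coins, our results show only that the best guarantee for unrestricted types is at least $1/e$ and strictly less than 1. The hard types also choose among many tests, and the exact constant for learning with a single deliberation action per state is open. Finally, Mechanism 2 relies on risk neutrality and on commitment before the exclusion lottery. It would be useful to know the best guarantee for prunable types when participation must be worthwhile for every seed.
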